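\documentclass[reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathbb W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\KL}{\mathsf H}
\newcommand{\Gi}{\mathsf G}
\newcommand{\mm}{\mathsf m}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title[Sharp damping thresholds in closed loop]{Sharp damping thresholds for noisy second order dynamics with closed loop distribution}
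\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the noisy heavy ball dynamics for a strongly convex loss whose data distribution reacts to the law of the decision. This law solves a Vlasov--Fokker--Planck equation with a non-symmetric interaction. We find the exact damping above which every strongly monotone closed loop with given constants converges to its equilibrium. The threshold is explicit. Neither it nor the exponential rate depends on the dimension, the smoothness constant or the noise level, and the best rate obtained is optimal up to a universal factor. A comparison principle then shows that Polyak's damping is the smallest one for which convergence survives arbitrary delays at every sensitivity ratio below one. Finally, when the data react to finitely many statistics, we obtain accelerated convergence to the non-equilibrium steady state of any finite number of replicas, including a single one.
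\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
In performative prediction \cite{Perdomo,DX}, a decision $x$ generates the distribution $\mm_x$ of the data on which it is judged. An equilibrium is a point
\[
\bar x\in\operatorname*{arg\,min}_x\ g(x)+\E_{\xi\sim\mm_{\bar x}}f(x,\xi).
\]
Let the objective be $\mu$-strongly convex, let $\nabla_xf$ be $\beta$-Lipschitz in $\xi$, and let $x\mapsto\mm_x$ be $\tau$-Lipschitz for the distance $\W_1$. Repeated retraining is a contraction when $\rho:=\beta\tau/\mu<1$.

Ennaji, Fadili and Attouch \cite{EFA}, and then Si, Ennaji and Fadili \cite{SEF}, proposed to reach $\bar x$ with inertial systems
\begin{equation}\label{eq:din}
\ddot x+\nu\dot x+T^{\mm_x}(x)+\omega\tfrac{\mathrm d}{\mathrm dt}T^{\mm_x}(x)=0,
\end{equation}
where $T^\mm$ is a gradient or a forward-backward operator. Their aim is to keep the rate $\sqrt\mu$ of the heavy ball in spite of the feedback. Their exponential estimates concern noise-free trajectories, and they ask $\rho$ to lie below a constant smaller than one.

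This leaves a basic question: how much damping does a closed loop need? We answer it exactly for gradient operators and $\omega=0$, with or without noise.

\subsection{Presentation of the problem}
Under noise the decision is random. We let the data react to its law $p$, for instance through the mixture $\mm_p=\int\mm_x\,p(\mathrm dx)$, and we set
\[
U_p(x)=g(x)+\E_{\xi\sim\mm_p}f(x,\xi).
\]
Given a damping $\nu>0$ and a temperature $\theta\ge0$, we consider in $\R^d$ the system
\begin{equation}\label{eq:CL}\tag{CL}
\mathrm dX_t=V_t\dd t,\qquad
\mathrm dV_t=-\bigl(\nu V_t+\nabla U_{p_t}(X_t)\bigr)\dd t+\sqrt{2\nu\theta}\dd W_t,\qquad p_t=\Law(X_t).
\end{equation}
For $\theta=0$ and deterministic initial data, this is \eqref{eq:din} with $\omega=0$.

Let $\Gi(U)$ be the probability with density proportional to $e^{-U/\theta}$, or the Dirac mass at the minimizer of $U$ if $\theta=0$. An \emph{equilibrium} is a law $\bar p$ with $\bar p=\Gi(U_{\bar p})$.

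Three constants, defined in Section~\ref{sec:ass}, will matter: the strong convexity $\mu$ of $U_p$, the strength $b=\beta\tau$ of the feedback, and the strong monotonicity $\delta$ of the closed loop. One may always take $\delta=\mu-b$ when $\rho=b/\mu<1$. The smoothness constant $L$ of $U_p$ enters none of our estimates.

\begin{example}[Splitting operators]
The operator of \cite{SEF} is $T^\mm(x)=\lambda^{-1}[x-J_{\gamma A}(x-\gamma B_\mm(x))]$. If $A=\mu\,\mathrm{Id}$, $B=\nabla_xf$ and $\lambda=\gamma/(1+\gamma\mu)$, it is the gradient of $\frac\mu2|x|^2+\E_\mm f(x,\xi)$.

It is also a gradient if the loss is linear in $x$ and $A=\partial g$, where $g$ is $\mu_A$-strongly convex and possibly nonsmooth. Indeed, for $\lambda=\gamma$ it equals $\nabla g_\gamma(x-\gamma B_\mm)+B_\mm$, with $g_\gamma$ the Moreau envelope. Both $\mu_A$ and $\beta\tau$ get divided by $1+\gamma\mu_A$, so $\rho$ is unchanged.
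\end{example}

\begin{example}[Zero-sum games]\label{ex:game}
Let $\ell(x_1,x_2)$ be smooth, $\mu$-strongly convex in $x_1$ and $\mu$-strongly concave in $x_2$, with $\|\nabla^2_{12}\ell\|\le b$. Take $g=0$, $\mm_p=p$ and $f(x,\xi)=\ell(x_1,\xi_2)-\ell(\xi_1,x_2)$. Then \eqref{eq:CL} is the underdamped mean-field descent-ascent dynamics, and $\bar p$ is the entropy-regularized mixed Nash equilibrium. Here $\delta=\mu$, however large $b$ is.
\end{example}

\subsection{Contributions and related works}

\noindent\textbf{Related works.}
\emph{Noise-free dynamics.} Attouch and Maing\'e \cite{AM} proved convergence of the heavy ball driven by a convex gradient plus a $\vartheta$-cocoercive operator when $\vartheta\nu^2>1$, and tested this condition on planar rotations. Our Lyapunov analysis follows their scheme. Freezing the distribution at equilibrium, and treating the remainder as a perturbation, is the approach of \cite{DX,EFA,SEF}. Monotone decision-dependent games are studied in \cite{Narang}.

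\emph{Acceleration with noise.} Without feedback, the rate $\sqrt\mu$ was proved in $L^2$ by Cao, Lu and Wang \cite{CLW} and in entropy by Lu \cite{Lu}; see also \cite{BN}. Lu corrects the entropy by the time derivative of a squared Wasserstein distance, and we borrow this idea. Monmarch\'e \cite{Mon3} extended it to interactions that derive from a displacement-convex free energy. A closed loop has no such free energy in general.

\emph{Non-symmetric interactions.} Coupling methods \cite{BGM,GLM,Schuh} do without a free energy, but they treat the interaction as a small perturbation. The closest dimension-free result is due to Schuh. In the strongly convex case \cite[Remark 14]{Schuh}, it needs a damping at least of order $\sqrt{L-\mu}$ and $\rho$ at most of order $\sqrt\mu/\nu$. For $L\gg\mu$ it gives a rate of order $\mu/\sqrt L$. High damping is unavoidable for contraction under synchronous coupling \cite{Mon1}. Convergence to non-equilibrium steady states is studied in \cite{IOS,Mon2}. We know of no earlier sharp threshold for these noisy problems, nor of a rate independent of $L$.

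\medskip
\noindent\textbf{Contributions.}
Put
\begin{equation}\label{eq:nuc}
\delta_*=\max\Bigl\{\delta,\sqrt{(\mu^2-b^2)_+}\Bigr\},\qquad
\nu_c^2=\frac{b^2-(\mu-\delta_*)^2}{\delta_*}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that \emph{all closed loops with constants $(\mu,b,\delta)$ converge if and only if $\nu>\nu_c$}. If one only knows that $\rho<1$, the condition reads
\[
\nu^2>2\mu\bigl(1-\sqrt{1-\rho^2}\bigr),
\]
and the optimal rate has order $(1-\rho)\sqrt\mu$. In Example~\ref{ex:game} the condition reads $\nu>b/\sqrt\mu$.

Theorem~\ref{thm:um} covers the uniformly monotone setting of \cite{SEF}. Theorem~\ref{thm:delay} allows several players and arbitrary delays. Theorem~\ref{thm:N} lets the data react to the realized decisions of finitely many replicas. All four rest on Lemma~\ref{lem:acc}, a form of Lu's inequality that loses nothing against the noise-free identity. We prove it by a cyclic rearrangement of mass, which needs no smoothness of the law.

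\medskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:pre} fixes the assumptions. Section~\ref{sec:wp} proves the differential inequalities and the existence of equilibria. The remaining sections treat the four settings of Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\caption{Critical dampings. Here $\Delta$ is a bound on the delays, when there is one.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{@{}lcl@{}}
\toprule
Setting & Critical damping & Convergence\\
\midrule
Uniform monotonicity (Section~\ref{sec:um}) & $\sqrt{2b}$ & in entropy and in $\W_2$\\
Strong monotonicity (Section~\ref{sec:sm}) & $\nu_c$ & rate $(\nu-\nu_c)\delta/(3\delta+3\nu^2)$\\
All delays, all $\rho<1$ (Section~\ref{sec:delay}) & $2\sqrt\mu$ & rate $(1-\rho)/(\Delta+\nu/\mu)$\\
$N$ replicas (Section~\ref{sec:N}) & $\nu_c$ & exponential in total variation\\
\bottomrule
\end{tabular}
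\end{table}

\section{Notation and preliminary results}\label{sec:pre}

\subsection{Entropy and Wasserstein distance}
We write $\cP_2$ for the laws with finite second moment, $\W_1\le\W_2$ for the Wasserstein distances, and $\KL(\cdot|\cdot)$ for the relative entropy. The latter is jointly lower semicontinuous under weak convergence. We set $S(p)=\int p\log p$ and $\cN_\theta=\cN(0,\theta I)$. For $\theta>0$ we use three classical facts.
\begin{itemize}
\item[(F1)] Let $p,\bar p\in\cP_2$ have densities. Their optimal coupling is unique and has the form $(X,\nabla\Phi(X))$ with $\Phi$ convex. At $p$-almost every $x$, the function $\Phi$ has a second order Taylor expansion with Hessian $G(x)$, and $p(x)=\bar p(\nabla\Phi(x))\det G(x)$. See \cite{McCann} and \cite[Theorems 2.12 and 4.8]{Villani}.
\item[(F2)] Let $U$ be strongly convex with Lipschitz gradient, $\bar p=\Gi(U)$ and $p\in\cP_2$. An optimal coupling $(X,Y)$ of $(p,\bar p)$ satisfies
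\[
\theta\bigl(S(p)-S(\bar p)\bigr)\ge-\E\ip{\nabla U(Y)}{X-Y}.
\]
This is the above-tangent inequality for the entropy \cite[Sections 10.1 and 10.4]{AGS}.
\item[(F3)] Running $\mathrm dV=-\nu V\dd t+\sqrt{2\nu\theta}\dd W$ for a time $h$ multiplies the entropy relative to $\cN_\theta$ by at most $e^{-2\nu h}$ \cite{Gross}.
\end{itemize}

\subsection{Standing assumptions}\label{sec:ass}

\begin{assumption}\label{a:conv}
There are $0<\mu\le L<\infty$ such that, for all $p\in\cP_2(\R^d)$, the function $U_p$ is $\mu$-strongly convex and $\nabla U_p$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{a:lip}
For all $p,q\in\cP_2(\R^d)$, we have $\sup_x|\nabla U_p(x)-\nabla U_q(x)|\le b\,\W_1(p,q)$.
\end{assumption}

For the mixture model, Assumption~\ref{a:lip} holds with $b=\beta\tau$ by Kantorovich--Rubinstein duality. We add one of two monotonicity conditions.

\begin{assumption}[Uniform monotonicity]\label{a:um}
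We have $b>0$, and there is a continuous function $\phi$ with $\phi(0)=0$ and $\phi(s)>bs^2$ for $s>0$, such that
$\ip{\nabla U_p(x)-\nabla U_p(y)}{x-y}\ge\phi(|x-y|)$ for all $p,x,y$.
\end{assumption}

\begin{assumption}[Strong monotonicity]\label{a:sm}
There is $\delta>0$, with $\mu-b\le\delta\le\mu$, such that every coupling $(X,Y)$ of any $p,q\in\cP_2(\R^d)$ satisfies
\[
\E\ip{\nabla U_p(X)-\nabla U_q(Y)}{X-Y}\ge\delta\,\E|X-Y|^2 .
\]
\end{assumption}

Assumptions~\ref{a:conv} and \ref{a:lip} give the last inequality with the constant $\mu-b$. Hence Assumption~\ref{a:sm} is automatic when $\rho<1$.

\section{Well-posedness: Equilibria and Differential Inequalities}\label{sec:wp}

\subsection{Preparatory results}\label{sec:prep}
Let $U$ be $\mu$-strongly convex with Lipschitz gradient. Let $e_t(x)$ be a Borel vector field, Lipschitz in $x$ uniformly in $t$, with $e_t(0)$ locally bounded. Put $F_t=\nabla U+e_t$ and consider
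\begin{equation}\label{eq:P}
\mathrm dX_t=V_t\dd t,\qquad \mathrm dV_t=-\bigl(\nu V_t+F_t(X_t)\bigr)\dd t+\sqrt{2\nu\theta}\dd W_t .
\end{equation}
Denote by $\Pi_t$ the law of $(X_t,V_t)$ and by $p_t$ its first marginal. Set $\bar p=\Gi(U)$ and $\bar\Pi=\bar p\otimes\cN_\theta$. For $\theta>0$, define
\[
K=\theta\KL(\Pi_t|p_t\otimes\cN_\theta),\qquad P=\theta\KL(p_t|\bar p),\qquad \cF=K+P=\theta\KL(\Pi_t|\bar\Pi).
\]
For $\theta=0$, take $K=\frac12\E|V_t|^2$, $P=\E U(X_t)-\min U$ and $\cF=K+P$, and read every term $\theta S$ as zero. \emph{We always assume $\cF(0)<\infty$.} This implies $\Pi_0\in\cP_2$.

Let $u_t(x)=\E[V_t|X_t=x]$. A law with mean $u$ has entropy at least $|u|^2/(2\theta)$ relative to $\cN_\theta$, so $2K\ge\|u\|^2_{L^2(p_t)}$. It is convenient to work in $L^2(p_t)\times\R$, where a vector field has second component zero, and to introduce
\[
v=\bigl(u,\sqrt{2K-\|u\|^2}\bigr).
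\]
Then $\|v\|^2=2K$, and $\ip ev=\E\ip{e(X)}V$ for every vector field $e\in L^2(p_t)$.

An inequality $\dot a\le c$ will mean that $a(t)-a(s)\le\int_s^tc$ for all $0\le s\le t$. Gr\"onwall's lemma applies in this sense, because $a-\int c$ is nonincreasing.

\begin{lemma}\label{lem:energy}
The function $\cF$ is locally bounded, and $\dot\cF\le-\nu\|v\|^2-\ip ev$.
\end{lemma}

\begin{proof}
For $\theta=0$ this is the energy identity. Let $\theta>0$, and take $s<t$ with $\cF(s)<\infty$. Cut $[s,t]$ into steps of length $h$. In each step, first solve $\dot X=V$, $\dot V=-F_r(X)$. Then freeze $X$ and apply the Ornstein--Uhlenbeck flow of (F3) to $V$, with the Brownian increments of that step. The coefficients are Lipschitz, so this splitting converges to \eqref{eq:P} in $L^2$ as $h\to0$, uniformly on $[s,t]$.

Up to a constant, $\cF=\theta S(\Pi)+\E[\frac12|V|^2+U(X)]$. The first substep preserves Lebesgue measure, so it changes $\cF$ by $-\int\E\ip{e_r(X)}V\dd r$. The second leaves $P$ unchanged. By (F3), applied conditionally on $X$, it lowers $K$ by at least $(e^{2\nu h}-1)K^+\ge2\nu hK^+$, where $K^+$ is the value after the substep.

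Sum over the steps. Lower semicontinuity of $\cF$ and $K$, together with Fatou's lemma, gives
\[
\cF(t)+2\nu\int_s^tK\dd r\le\cF(s)-\int_s^t\E\ip{e_r(X_r)}{V_r}\dd r .
\]
The case $s=0$ shows that $\cF$ is locally bounded, so every $s$ is allowed.
\end{proof}

Let $(X_t,Y_t)$ be the optimal coupling of $(p_t,\bar p)$, and write $X_t-Y_t=\zeta_t(X_t)$. Define
\[
w=\tfrac12\|\zeta\|^2=\tfrac12\W_2^2(p_t,\bar p),\qquad
Q=P-\mu w,\qquad
D=\ip{F_t}\zeta+\theta\bigl(S(p_t)-S(\bar p)\bigr).
\]

\begin{lemma}\label{lem:acc}
The function $w$ is $C^1$, with $\dot w=\ip v\zeta$, and
\[
\ddot w+\nu\dot w\le\|v\|^2-D .
\]
\end{lemma}

\begin{remark}
For $e=0$, $\theta=1$ and regular solutions, \cite[Sections 4--6]{Lu} proves an inequality of this type with three times the velocity Fisher information in place of $\|v\|^2$. The exact thresholds below depend on the constant in Lemma~\ref{lem:acc}.
\end{remark}

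\begin{proof}
For $\theta=0$ the point $Y_t$ is constant, and differentiation gives equality. Let $\theta>0$. By Lemma~\ref{lem:energy}, the law $\Pi_t$ has a density and $S(p_t)$ is locally bounded.

\smallskip\noindent\textbf{First derivative.}
As $s\to t$, every limit point of the law of $(X_t,Y_s)$ is an optimal plan. By (F1) it is the law of $(X_t,Y_t)$, which is carried by a graph. Hence $Y_s\to Y_t$ in probability, and also in $L^2$ because the law of $Y_s$ is fixed. Next, optimality gives
\[
\E|X_s-Y_s|^2-\E|X_t-Y_s|^2\le2w(s)-2w(t)\le\E|X_s-Y_t|^2-\E|X_t-Y_t|^2 .
\]
Both outer terms equal $2(s-t)\E\ip{V_t}{X_t-Y_t}+o(|s-t|)$. Thus $\dot w=\ip v\zeta$, and this function is continuous.

\smallskip\noindent\textbf{A cyclic rearrangement.}
Fix $t$ and drop it from the notation, so that $Y=\nabla\Phi(X)$. Let $\Pi_x$ be the conditional density of $V$ given $X=x$, and let $\Sigma(x)$ be its covariance matrix. We construct a variable with law $\bar p$ that is better matched to $X+hV$ than $Y$ is.

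Fix $n\ge2$. For $z=(x,v_1,\dots,v_n)\in(\R^d)^{n+1}$, put $\bar v=\frac1n\sum_jv_j$ and
\[
q(z)=p(x)\prod_{j=1}^n\Pi_x(v_j),\qquad
\mathsf R_hz=\bigl(x+h(v_1-\bar v),v_2,\dots,v_n,v_1\bigr).
\]
The linear map $\mathsf R_h$ preserves volume and satisfies $\mathsf R_h^n=\mathrm{Id}$. Along an orbit, the positions form a closed polygon:
\[
x_1=x,\qquad x_{j+1}=x_j+h(v_j-\bar v),\qquad x_{n+1}=x_1 .
\]
The function $q_h=\min_{0\le j<n}q\circ\mathsf R_h^j$ is invariant under $\mathsf R_h$, and $q_h\le q$. Linear changes of variable act continuously on $L^1$, and $q\circ\mathsf R_0=q$. Therefore $q_h\to q$ in $L^1$ as $h\to0$.

Extend $(X,V)$ to a vector $Z=(X,V,V_2,\dots,V_n)$ with density $q$. Let $Z'=\mathsf R_hZ$ with conditional probability $q_h(Z)/q(Z)$, and $Z'=Z$ otherwise. The extra randomness is taken independent of the Brownian motion. The density of $Z'$ is $q_h+(q-q_h)=q$. So if $X'$ is the position of $Z'$, the variable $Y^h=\nabla\Phi(X')$ has law $\bar p$. The subdifferential of $\Phi$ is continuous at points of differentiability. Hence $Y^h\to Y$ in probability, and thus in $L^2$.

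Since $x_j+hv_j=x_{j+1}+h\bar v$, the invariance of $q_h$ gives
\[
\E\ip{X+hV}{Y^h-Y}=\frac1n\int\sum_{j=1}^n\ip{x_{j+1}+h\bar v}{\nabla\Phi(x_{j+1})-\nabla\Phi(x_j)}\,q_h\dd z .
\]
The polygon is closed, so the terms in $\bar v$ cancel. Summation by parts turns the remaining sum into
\[
\sum_j\ip{\nabla\Phi(x_j)}{x_j-x_{j+1}}=\sum_j\mathsf B(x_{j+1},x_j),
\]
where $\mathsf B(y,x)=\Phi(y)-\Phi(x)-\ip{\nabla\Phi(x)}{y-x}\ge0$. By invariance again, the expectation equals $\int\mathsf B(x+h(v_1-\bar v),x)\,q_h\dd z$.

This integrand is nonnegative. We apply (F1) and Fatou's lemma along subsequences on which $q_h\to q$ almost everywhere, and obtain
\begin{equation}\label{eq:gain}
\begin{aligned}
\liminf_{h\downarrow0}\frac2{h^2}\E\ip{X+hV}{Y^h-Y}
&\ge\int\ip{G(x)(v_1-\bar v)}{v_1-\bar v}\,q\dd z\\
&=\Bigl(1-\frac1n\Bigr)\int\tr(G\Sigma)\dd p .
\end{aligned}
\end{equation}

\smallskip\noindent\textbf{Entropy estimate.}
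The entropy of $\Pi_x$ relative to $\cN(u(x),\theta G(x)^{-1})$ is nonnegative. Written out, this says that
\[
\E\bigl[|V|^2\,\big|\,X=x\bigr]-\tr\bigl(G(x)\Sigma(x)\bigr)\le2\theta\KL(\Pi_x|\cN_\theta)-\theta\log\det G(x).
\]
By (F1), $\int\log\det G\dd p=S(p)-S(\bar p)$. Integrating in $x$ yields
\begin{equation}\label{eq:stress}
\E|V|^2-\int\tr(G\Sigma)\dd p\le\|v\|^2-\theta\bigl(S(p)-S(\bar p)\bigr).
\end{equation}

\smallskip\noindent\textbf{Second derivative.}
Equation \eqref{eq:P} gives $X_{t+h}=X+hV-\frac{h^2}2A_h+N_h$, where
\[
A_h=\frac2{h^2}\int_0^h(h-s)\bigl(\nu V_{t+s}+F_{t+s}(X_{t+s})\bigr)\dd s,\qquad
N_h=\sqrt{2\nu\theta}\int_0^h(W_{t+s}-W_t)\dd s .
\]
The variable $N_h$ is centered, it is independent of $(X,V,Y^h)$, and $\E|N_h|^2=O(h^3)$. By Lebesgue's differentiation theorem, $A_h\to\nu V+F_t(X)$ in $L^2$ for almost every $t$.

For such $t$, use the coupling $(X_{t+h},Y^h)$ and the equality $\E|Y^h|^2=\E|Y|^2$ to get
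\[
w(t+h)\le\tfrac12\E|X+hV-Y|^2-\E\ip{X+hV}{Y^h-Y}-\tfrac{h^2}2\bigl(\nu\dot w+\ip{F_t}\zeta\bigr)+o(h^2).
\]
Set $I_h(t)=2h^{-2}\bigl(w(t+h)-w(t)-h\dot w(t)\bigr)$. We apply \eqref{eq:gain}, let $n\to\infty$, and then apply \eqref{eq:stress}. The result is
\[
\limsup_{h\downarrow0}I_h(t)\le\|v\|^2-\nu\dot w-D .
\]
The simpler coupling $(X_{t+h},Y)$ shows that $I_h(t)$ is bounded above, uniformly for $h\le1$ and locally uniformly in $t$. Moreover $I_h\to\ddot w$ as distributions. The reverse Fatou lemma gives the claim in the sense of distributions. The integrated form follows because $\dot w$ is continuous.
\end{proof}

\begin{lemma}\label{lem:static}
At all times, $Q\ge0$ and
\begin{align}
D&\ge Q+\mu\|\zeta\|^2+\ip e\zeta,\label{eq:D1}\\
D&\ge\E\ip{F_t(X_t)-\nabla U(Y_t)}{X_t-Y_t}.\label{eq:D2}
\end{align}
\end{lemma}

\begin{proof}
We have $P=\E[U(X)-U(Y)]+\theta(S(p)-S(\bar p))$. Strong convexity gives
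\[
\ip{\nabla U(Y)}{X-Y}+\tfrac\mu2|X-Y|^2\le U(X)-U(Y)\le\ip{\nabla U(X)}{X-Y}-\tfrac\mu2|X-Y|^2 .
\]
The left inequality and (F2) give $Q\ge0$. The right inequality gives \eqref{eq:D1}. Finally, \eqref{eq:D2} restates (F2). When $\theta=0$, (F2) is trivial because $\nabla U(Y)=0$.
\end{proof}

\begin{lemma}\label{lem:lyap}
Let $0\le\eta\le\min\{\mu,\nu^2/2\}$ and $\cE=\cF+\frac\nu2\dot w+(\frac{\nu^2}2-\eta)w$. Then
\begin{gather}
\tfrac14\cF\le\cE\le Q+\|v\|^2+\bigl(\tfrac38\nu^2+\tfrac12(\mu-\eta)\bigr)\|\zeta\|^2\le(2+\nu^2/\mu)\cF,\label{eq:equiv}\\
\dot\cE\le-\tfrac\nu2\bigl(\|v\|^2+D\bigr)-\ip{e+\eta\zeta}v .\label{eq:dE}
\end{gather}
If $\|e\|\le b\|\zeta\|$ at some time, then at that time
\begin{equation}\label{eq:coco}
\|e+\eta\zeta\|^2\le2\eta D+\bigl(b^2-\mu^2+(\mu-\eta)^2\bigr)\|\zeta\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By definition,
\[
\cF=Q+\tfrac12\|v\|^2+\tfrac\mu2\|\zeta\|^2,\qquad
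\cE=Q+\tfrac12\|v\|^2+\tfrac\nu2\ip v\zeta+\bigl(\tfrac{\nu^2}4+\tfrac{\mu-\eta}2\bigr)\|\zeta\|^2 .
\]
The cross term lies between $-\frac38\|v\|^2-\frac{\nu^2}6\|\zeta\|^2$ and $\frac12\|v\|^2+\frac{\nu^2}8\|\zeta\|^2$. Together with $\nu^2\ge2\eta$, this gives \eqref{eq:equiv}. Lemmas~\ref{lem:energy} and \ref{lem:acc} give \eqref{eq:dE}. For \eqref{eq:coco}, expand the square and use $\ip e\zeta\le D-\mu\|\zeta\|^2$, which follows from \eqref{eq:D1}.
\end{proof}

\subsection{Existence and uniqueness of equilibria and trajectories}

\begin{proposition}\label{prop:exist}
Let Assumptions~\ref{a:conv} and \ref{a:lip} hold. Then \eqref{eq:CL} has a unique strong solution for every square integrable initial condition. If Assumption~\ref{a:um} or Assumption~\ref{a:sm} also holds, there is a unique equilibrium $\bar p$.
\end{proposition}

\begin{proof}
The drift is Lipschitz in the state and in the law, so the usual Picard iteration \cite{Sznitman} gives the first claim. For the second, recall that $\Gi(U)$ is the unique invariant law of $\mathrm dZ=-\nabla U(Z)\dd t+\sqrt{2\theta}\dd W$, and that it attracts every law of $\cP_2$ in $\W_2$.

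Under Assumption~\ref{a:sm}, synchronous coupling shows that the flow of $\mathrm dZ=-\nabla U_{\Law(Z)}(Z)\dd t+\sqrt{2\theta}\dd W$ contracts $\W_2$ at rate $\delta$. It therefore has exactly one stationary law in $\cP_2$. Its stationary laws are the equilibria.

Under Assumption~\ref{a:um}, put $\psi(a)=\max\{s\ge0:\phi(s)\le bas\}$. This function is nondecreasing and upper semicontinuous, and $\psi(a)<a$ for $a>0$. Run the diffusions for $U_p$ and $U_q$ from the same point with the same noise. Their distance decreases whenever it exceeds $\psi(\W_1(p,q))$. Consequently
\begin{equation}\label{eq:gibbs}
\W_2\bigl(\Gi(U_p),\Gi(U_q)\bigr)\le\psi\bigl(\W_1(p,q)\bigr)\le\psi\bigl(\W_2(p,q)\bigr).
\end{equation}
As in \cite{SEF}, we conclude by the Boyd--Wong theorem (Theorem~\ref{thm:BW}).
\end{proof}

In the next two sections we apply Section~\ref{sec:prep} with $U=U_{\bar p}$ and $e_t=\nabla U_{p_t}-\nabla U_{\bar p}$. Assumption~\ref{a:lip} gives
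\begin{equation}\label{eq:e}
\|e_t\|\le b\,\W_1(p_t,\bar p)\le b\|\zeta_t\| .
\end{equation}

\section{Asymptotic Convergence under Uniform Monotonicity}\label{sec:um}

\begin{theorem}\label{thm:um}
Let Assumptions~\ref{a:conv}, \ref{a:lip} and \ref{a:um} hold, and let $\nu>\sqrt{2b}$. Then, along \eqref{eq:CL}, we have $\cF(t)\to0$ and $\W_2(p_t,\bar p)\to0$.
\end{theorem}

\begin{remark}
The constant $\sqrt{2b}$ cannot be lowered: apply Theorem~\ref{thm:main}(ii) with $\delta=\mu-b$ and let $\mu\downarrow b$.

Note also that we do not slow the force down by $t^{-3}$, as is done in \cite[Theorem 2]{SEF}. With that scaling convergence can fail. For non-integer $\alpha$, the equation $\ddot x+\frac\alpha t\dot x+ct^{-3}x=0$ has the solution $\sum_{j\ge0}a_jt^{-j}$, where $a_0=1$ and $j(j+1-\alpha)a_j=-ca_{j-1}$. This solution tends to $1$, whereas the equilibrium is $0$.
\end{remark}

\begin{proof}
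We may take $\mu=b$. With $\eta=b$, inequality \eqref{eq:coco} reads $\|e+\eta\zeta\|^2\le2bD$. Then \eqref{eq:dE} gives
\[
\dot\cE\le-\tfrac12\bigl(\nu-\sqrt{2b}\bigr)\bigl(\|v\|^2+D\bigr).
\]
So $\cE$ is nonincreasing, $\|\zeta\|$ is bounded, and $\|v\|^2+D\to0$ along some sequence $t_n\to\infty$.

By \eqref{eq:D2} and \eqref{eq:e}, we have $D\ge\E[\phi(|X-Y|)-b|X-Y|^2]$. The function $\phi(s)-bs^2$ has a positive minimum on each compact subset of $(0,\infty)$. With the $L^2$ bound on $X-Y$, this forces $\E|X_{t_n}-Y_{t_n}|\to0$. Hence $\|e_{t_n}\|\to0$ by \eqref{eq:e}.

Now \eqref{eq:D1} shows that $Q+\mu\|\zeta\|^2\to0$ along $t_n$, so $\cE(t_n)\to0$. Since $\cE$ is monotone, \eqref{eq:equiv} concludes the proof.
\end{proof}

\section{Exponential Convergence under Strong Monotonicity}\label{sec:sm}

\begin{theorem}\label{thm:main}
Fix $\theta\ge0$ and constants $(\mu,b,\delta)$ as in Assumption~\ref{a:sm}, and define $\nu_c$ by \eqref{eq:nuc}.
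\begin{enumerate}
\item[(i)] If $\nu>\nu_c$, then under Assumptions~\ref{a:conv}, \ref{a:lip} and \ref{a:sm} the solutions of \eqref{eq:CL} satisfy
\[
\frac\mu2\W_2^2(p_t,\bar p)\le\cF(t)\le4\Bigl(2+\frac{\nu^2}\mu\Bigr)e^{-rt}\cF(0),\qquad
r=\frac{(\nu-\nu_c)\,\delta}{3(\delta+\nu^2)} .
\]
\item[(ii)] If $0<\nu\le\nu_c$, there is an instance in $\R^2$ satisfying these assumptions, and a solution for which $\W_2(p_t,\bar p)\not\to0$.
\item[(iii)] The choice $\nu=2\nu_c+\sqrt\delta$ gives $r\ge\frac1{12}\,\delta/(\nu_c+\sqrt\delta)$. No constant damping makes $\cF$ decay on all instances at a rate larger than $6\,\delta/(\nu_c+\sqrt\delta)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The gradient structure of the frozen operator cannot be dropped. On $\mathbb C$, take $A=\mathrm{Id}$, the cocoercive operator $B=5(1+i)\mathrm{Id}$, $\lambda=\gamma/(1+\gamma)$ and no feedback. Polyak's damping gives $\ddot x+2\dot x+(6+5i)x=0$, which is unstable by \eqref{eq:hurwitz} below. So \cite[Theorem 3]{SEF} needs a further hypothesis when $B$ is a general cocoercive operator. We do not use that theorem.
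\end{remark}

\begin{proof}
\textbf{Lyapunov analysis.}
Take $\eta=\mu-\delta_*$, which lies in $[0,\min\{\mu,b\}]$. The number $a=b^2-\mu^2+\delta_*^2$ is nonnegative, and it vanishes unless $\delta_*=\delta$. A direct computation gives $\nu_c^2=2\eta+a/\delta_*$. In particular $\nu^2>2\eta$, so Lemma~\ref{lem:lyap} applies.

By \eqref{eq:D2} and Assumption~\ref{a:sm}, we have $D\ge\delta\|\zeta\|^2$. Thus \eqref{eq:coco} becomes
\[
\|e+\eta\zeta\|^2\le\nu_c^2D .
\]
Inserting this in \eqref{eq:dE} gives
\begin{equation}\label{eq:diss}
\dot\cE\le-\tfrac\nu2\bigl(\|v\|^2+D\bigr)+\nu_c\|v\|\sqrt D\le-\tfrac12(\nu-\nu_c)\bigl(\|v\|^2+D\bigr).
\end{equation}

\smallskip\noindent\textbf{Estimates.}
From \eqref{eq:D1} we get
\[
Q+\delta_*\|\zeta\|^2\le D-\ip{e+\eta\zeta}\zeta\le\bigl(1+\nu/\sqrt\delta\bigr)D .
\]
The middle bound in \eqref{eq:equiv} then yields
\[
\cE\le\|v\|^2+\Bigl(1+\frac\nu{\sqrt\delta}+\frac{3\nu^2}{8\delta}\Bigr)D\le\frac32\Bigl(1+\frac{\nu^2}\delta\Bigr)\bigl(\|v\|^2+D\bigr).
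\]
With \eqref{eq:diss}, this gives $\dot\cE\le-r\cE$. Claim (i) follows from \eqref{eq:equiv} and $Q\ge0$.

\smallskip\noindent\textbf{Sharpness.}
Identify $\R^2$ with $\mathbb C$. For $k\in\mathbb C$ with $|k-\mu|\le b$ and $\Re k\ge\delta$, let
\[
U_p(x)=\frac\mu2|x|^2+\Bigl\langle(k-\mu)\int y\,p(\mathrm dy),\,x\Bigr\rangle .
\]
Assumptions~\ref{a:conv} and \ref{a:lip} clearly hold. So does Assumption~\ref{a:sm}, since its left side equals $\mu\E|X-Y|^2+(\Re k-\mu)|\E(X-Y)|^2$.

The equilibrium is centered, and the mean $z=\E X_t$ solves $\ddot z+\nu\dot z+kz=0$. Translates of $\bar\Pi$ realize any initial data for $z$. The characteristic roots are $-\nu/2\pm\sqrt{\nu^2/4-k}$. Since $2(\Re\sqrt y)^2=|y|+\Re y$ for $y\in\mathbb C$, both roots have negative real part if and only if
\begin{equation}\label{eq:hurwitz}
(\Im k)^2<\nu^2\,\Re k .
\end{equation}
The number $k=\delta_*+i\nu_c\sqrt{\delta_*}$ satisfies $|k-\mu|=b$, and it violates \eqref{eq:hurwitz} when $\nu\le\nu_c$. This proves (ii).

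For $\nu=2\nu_c+\sqrt\delta$ we have $\delta+\nu^2\le4(\nu_c+\sqrt\delta)^2$, which gives the first half of (iii). For the second half we may assume $\nu>\nu_c$, by (ii). With $k=\delta$, one root has real part at least $-\min\{\sqrt\delta,2\delta/\nu\}$. As $\cF\ge\frac\mu2|z|^2$, any valid rate $r'$ satisfies $r'\sqrt\delta\le2\delta$ and $r'\nu_c\le4\delta$. Adding these two bounds finishes the proof.
\end{proof}

\begin{corollary}
Let Assumptions~\ref{a:conv} and \ref{a:lip} hold with $\rho<1$, and suppose $\W_1(\mm_p,\mm_q)\le\tau\W_1(p,q)$ for all $p,q$. For $\nu=2\sqrt\mu$,
\[
\W_1(\mm_{p_t},\mm_{\bar p})\le7\tau\sqrt{\cF(0)/\mu}\;e^{-(1-\rho)\sqrt\mu\,t/52}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\delta=(1-\rho)\mu$. Then $\nu_c^2=2\mu(1-\sqrt{1-\rho^2})\le2\mu$. Hence $r\ge(2-\sqrt2)(1-\rho)\sqrt\mu/15\ge(1-\rho)\sqrt\mu/26$.
\end{proof}

\section{Convergence under Arbitrary Delays}\label{sec:delay}

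A population may react to outdated decisions. To handle this for every $\rho<1$, we need a bound that is pointwise in time and loses no constant factor. The next result provides it: the squared Wasserstein distance is dominated by a scalar oscillator.

\begin{proposition}[Comparison principle]\label{prop:comp}
In the setting of Section~\ref{sec:prep}, let $\nu\ge2\sqrt\mu$. Then $\W_2^2(p_t,\bar p)\le y(t)$ for all $t\ge0$, where
\[
\ddot y+\nu\dot y+\mu y=\frac1\mu\E|e_t(X_t)|^2,\qquad y(0)=\frac{4\cF(0)}\mu,\qquad\dot y(0)=0 .
\]
\end{proposition}

\begin{proof}
Let $0<r_1\le r_2$ satisfy $r_1+r_2=\nu$ and $r_1r_2=\mu$. As in the analysis of the triple momentum method \cite{VFL}, we build the energy on $Q$ rather than on $P$:
\[
\cV=\|\zeta+v/r_2\|^2+\frac{2Q}{r_2^2}=\frac2{r_2^2}\Bigl(\cF+r_2\dot w+(r_2^2-\mu)w\Bigr).
\]
Lemmas~\ref{lem:energy} and \ref{lem:acc}, combined with \eqref{eq:D1}, give
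\[
\frac{r_2^2}2\dot\cV\le-r_1\|v+r_2\zeta\|^2-r_2Q-\ip e{v+r_2\zeta}
\le-\frac{r_1r_2^2}2\cV+\frac{\|e\|^2}{2r_1}.
\]
Also, $2\ip v\zeta\le r_2(\|\zeta+v/r_2\|^2-\|\zeta\|^2)$. We have obtained
\[
\dot\cV\le r_1\bigl(\|e\|^2/\mu^2-\cV\bigr),\qquad \tfrac{\mathrm d}{\mathrm dt}\|\zeta\|^2\le r_2\bigl(\cV-\|\zeta\|^2\bigr).
\]
The pair $(y+\dot y/r_2,\,y)$ satisfies the corresponding equalities. Since $r_2^2\ge\mu$, both $\cV(0)$ and $\|\zeta_0\|^2$ are at most $y(0)$. Two applications of Gr\"onwall's lemma conclude the proof.
\end{proof}

Consider now $n$ players, and write $\mathbf p=(p^1,\dots,p^n)$ for the laws of their decisions. Player $i$ has a damping $\nu_i$, a temperature $\theta_i\ge0$, and potentials $U^i_{\mathbf p}$ satisfying Assumption~\ref{a:conv} with constant $\mu_i$. Suppose that
\[
\sup_x|\nabla U^i_{\mathbf p}(x)-\nabla U^i_{\mathbf q}(x)|\le\mu_i\sum_j\Gamma_{ij}\W_1(p^j,q^j),\qquad
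\sum_j\Gamma_{ij}c_j\le\rho\,c_i,
\]
for a nonnegative matrix $\Gamma$, weights $c_i>0$ and some $\rho\in(0,1)$. Such weights exist exactly when $\Gamma$ has spectral radius below one. This is the classical condition for asynchronous iterations \cite{CM}.

At time $t$, player $i$ follows \eqref{eq:CL} with the potential attached to the delayed laws $(p^j_{\alpha_{ij}(t)})_j$. The functions $\alpha_{ij}$ are Borel, with $0\le\alpha_{ij}(t)\le t$ and $\alpha_{ij}(t)\to\infty$. Solutions exist and are unique, as in Proposition~\ref{prop:exist}.

The argument for \eqref{eq:gibbs} shows that $\mathbf p\mapsto(\Gi(U^i_{\mathbf p}))_i$ is a $\rho$-contraction for the distance $\max_i\W_2(p^i,q^i)/c_i$. Let $\bar{\mathbf p}$ be its fixed point. With $\cF_i$ defined from $U^i_{\bar{\mathbf p}}$, set
\[
\mathsf w(t)=\max_i\frac{\W_2^2(p^i_t,\bar p^i)}{c_i^2},\qquad M=\max_i\frac{4\cF_i(0)}{\mu_ic_i^2}.
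\]

\begin{theorem}\label{thm:delay}
\begin{enumerate}
\item[(i)] If $\nu_i\ge2\sqrt{\mu_i}$ for all $i$, then $\mathsf w(t)\to0$. If moreover $t-\alpha_{ij}(t)\le\Delta$ for all $i,j,t$, then
\[
\mathsf w(t)\le\frac M\rho\,e^{-rt},\qquad r=\frac{1-\rho}{\Delta+\max_i\nu_i/\mu_i}.
\]
\item[(ii)] If $0<\nu<2\sqrt\mu$, there is a one-player instance on $\R$, with $\rho<1$ and bounded delays, that diverges.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\kappa_i$ be the density of the sum of two independent exponential variables whose rates are the numbers $r_1,r_2$ of player $i$. Solving the equation of Proposition~\ref{prop:comp} gives
\[
\mathsf w(t)\le\max_i\int_0^\infty\kappa_i(s)\,a(t-s)\dd s,\qquad
a(s)=\begin{cases}M,&s<0,\\ \rho^2\max_{i,j}\mathsf w(\alpha_{ij}(s)),&s\ge0.\end{cases}
\]
Hence $\sup_{[0,t]}\mathsf w\le\max\{M,\rho^2\sup_{[0,t]}\mathsf w\}$, and so $\mathsf w\le M$. It follows that $\limsup\mathsf w\le\rho^2\limsup\mathsf w$, which means $\mathsf w\to0$.

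For bounded delays, put $\ell=\max_i\nu_i/\mu_i$ and $B_t=\sup_{0\le s\le t}e^{rs}\mathsf w(s)$. We have $r<1/\ell\le r_1$ for every player, and therefore
\[
\int_0^\infty e^{rs}\kappa_i(s)\dd s=\frac{\mu_i}{\mu_i-\nu_ir+r^2}\le\frac1{1-r\ell}.
\]
Thus $(1-r\ell)B_t\le\max\{M,\rho^2e^{r\Delta}B_t\}$. Since $(1-r\ell)e^{-r\Delta}\ge1-r(\ell+\Delta)=\rho>\rho^2$, we conclude that $B_t\le M/(1-r\ell)\le M/\rho$.

(ii) Take $U_p(x)=\frac\mu2x^2+\rho\mu x\int y\,p(\mathrm dy)$. Let $\Delta=\pi/\sqrt{\mu-\nu^2/4}$ and $\alpha(t)=\Delta\lfloor t/\Delta\rfloor$. Start the mean $z$ at rest, at a point $z_0\ne0$. During one period it performs half a damped oscillation around $-\rho z_0$. It is then at rest again, at the point $-(\rho+(1+\rho)e^{-\nu\Delta/2})z_0$. This factor exceeds one in modulus as soon as $\rho>\tanh(\nu\Delta/4)$.
\end{proof}

\section{Convergence for Finitely Many Replicas}\label{sec:N}

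Let $\theta>0$. We now run $N\ge1$ replicas with independent noises, and let the data react to the empirical measure $\hat p(\mathbf X)=\frac1N\sum_i\delta_{X^i}$:
\begin{equation}\label{eq:N}
\mathrm dX^i_t=V^i_t\dd t,\qquad
\mathrm dV^i_t=-\bigl(\nu V^i_t+\nabla U_{\hat p(\mathbf X_t)}(X^i_t)\bigr)\dd t+\sqrt{2\nu\theta}\dd W^i_t .
\end{equation}
For $N=1$ the distribution is $\mm_{X_t}$, exactly as in \cite{EFA,SEF}. The force in \eqref{eq:N} is not a gradient in general, and the invariant law has no explicit form.

We measure the fluctuations of the feedback by
\[
\chi_N=\frac N{\theta\mu}\,\E\sup_x\bigl|\nabla U_{\hat p(\mathbf Y)}(x)-\nabla U_{\bar p}(x)\bigr|^2,\qquad\mathbf Y\sim\bar p^{\otimes N}.
\]
By Assumption~\ref{a:lip}, $\chi_N$ is finite and $\chi_N/N\to0$. Let $\Pi^N_t$ be the law of \eqref{eq:N}, and write $\KL(\Pi)=\KL(\Pi|\bar\Pi^{\otimes N})$. Total variation is normalized to be at most one.

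\begin{theorem}\label{thm:N}
Let Assumptions~\ref{a:conv}, \ref{a:lip} and \ref{a:sm} hold, let $\nu>\nu_c$, and let $\chi\ge\chi_N$.
\begin{enumerate}
\item[(i)] There are $c,C>0$, depending only on $b/\mu$, $\delta/\mu$ and $\nu/\sqrt\mu$, such that
\[
\KL(\Pi^N_t)\le Ce^{-c\sqrt\mu\,t}\,\KL(\Pi_0^N)+C\chi .
\]
\item[(ii)] There is an invariant law $\Pi^N_\infty$ with $\KL(\Pi^N_\infty)\le C\chi$. There are $c',C'>0$, depending only on the same three ratios and on $\chi$, such that
\[
\|\Pi^N_t-\Pi^N_\infty\|_{\rm TV}\le C'\bigl(1+\KL(\Pi_0^N)\bigr)e^{-c'\sqrt\mu\,t}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that the data react to $k$ statistics. By this we mean that $\mm_p=\mathfrak m(\int s\dd p)$, where $s:\R^d\to\R^k$ is $1$-Lipschitz and $\mathfrak m$ is $\tau$-Lipschitz for $\W_1$. The Poincar\'e constant of $\bar p$ is at most $\theta/\mu$, so $\chi_N\le\rho^2k$. The rate in (ii) then has order $\sqrt\mu$, uniformly in $N$, $d$, $L$ and $\theta$.

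The constant $c'$ deteriorates as $\chi$ grows, and we claim no uniform rate when $\chi_N$ is unbounded. The condition $\nu>\nu_c$ is again sharp. In the example of Theorem~\ref{thm:main}(ii), the empirical mean has a noisy mode that is not damped, so there is no invariant law.
\end{remark}

\begin{proof}
Rescaling time, we may take $\mu=1$. This changes neither the three ratios nor $\chi_N$.

\smallskip\noindent\textbf{Lyapunov analysis.}
Apply Section~\ref{sec:prep} in $\R^{Nd}$, with the potential $\sum_iU_{\bar p}(x^i)$ and the perturbation
\[
e(\mathbf x)^i=\nabla U_{\hat p(\mathbf x)}(x^i)-\nabla U_{\bar p}(x^i).
\]
Put $\varepsilon=\sqrt{\theta\chi}$. We add and subtract $\nabla U_{\hat p(\mathbf Y)}$, and use $N\W_1^2(\hat p(\mathbf X),\hat p(\mathbf Y))\le|\mathbf X-\mathbf Y|^2$. We also use \eqref{eq:D2}, and Assumption~\ref{a:sm} for the coupling $\frac1N\sum_i\delta_{(X^i,Y^i)}$. This gives
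\begin{equation}\label{eq:defect}
\|e\|\le b\|\zeta\|+\varepsilon,\qquad D\ge\delta\|\zeta\|^2-\varepsilon\|\zeta\| .
\end{equation}
The first bound holds for any law of the positions.

By continuity of \eqref{eq:nuc}, choose $s\in(0,\delta)$ such that $\nu$ exceeds the critical damping for $(\mu,b+s,\delta-s)$. Let $\cE$ and $r$ be the energy and the rate of Theorem~\ref{thm:main} for these constants. We distinguish two cases.

At times when $\varepsilon\le s\|\zeta\|$, we have $\|e\|\le(b+s)\|\zeta\|$ and $D\ge(\delta-s)\|\zeta\|^2$. The proof of Theorem~\ref{thm:main} then bounds the right side of \eqref{eq:dE} by $-r\cE$.

At the other times, $\|\zeta\|+\|e\|\le C\varepsilon$, and $D\ge Q-C\varepsilon^2$ by \eqref{eq:D1}. The right side of \eqref{eq:dE} is then at most $-\frac\nu4(\|v\|^2+Q)+C\varepsilon^2$. By \eqref{eq:equiv}, this is at most $-\frac\nu4\cE+C\varepsilon^2$ for a larger $C$.

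In both cases $\dot\cE\le-c\cE+C\theta\chi$, and (i) follows from \eqref{eq:equiv}.

\smallskip\noindent\textbf{Minorization.}
We adapt the argument of Harris (see \cite{HM}), using a ball of laws in place of a small set. Let $P_t$ be the semigroup of \eqref{eq:N}, and let $P^0_t$ be the semigroup for $e=0$. By Theorem~\ref{thm:main} with $b=0$, and after adjusting $c$ and $C$, we have $\KL(\Pi P_t^0)\le Ce^{-ct}\KL(\Pi)$.

Put $R=2C\chi+3$ and $\mathcal B=\{\Pi:\KL(\Pi)\le R\}$. Fix $T>0$ with $Ce^{-cT}R\le1/32$. Every $\Pi\in\mathcal B$ satisfies
\begin{equation}\label{eq:T}
\KL(\Pi P_T)\le C\chi+\tfrac1{32},\qquad\|\Pi P^0_T-\bar\Pi^{\otimes N}\|_{\rm TV}\le\tfrac18,
\end{equation}
the second bound by Pinsker's inequality.

Girsanov's theorem, the first bound in \eqref{eq:defect}, and the inequality $\|\zeta\|^2\le2\theta\KL$ give
\[
\KL(\Pi P^0_T|\Pi P_T)\le\frac1{4\nu\theta}\int_0^T\!\!\int|e|^2\dd(\Pi P_t^0)\dd t\le\Lambda:=\frac{T(2b^2CR+\chi)}{2\nu}.
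\]
So the positive part of the log-density of $\Pi P^0_T$ with respect to $\Pi P_T$ has mean at most $\Lambda+1$ under $\Pi P^0_T$. By Markov's inequality, it exceeds $8(\Lambda+1)$ with probability at most $1/8$.

Together with \eqref{eq:T}, this shows that $e^{8(\Lambda+1)}\Pi P_T$ dominates a submeasure of $\bar\Pi^{\otimes N}$ of mass at least $3/4$. Two such submeasures share a mass of at least $1/2$. Set $a=\frac12e^{-8(\Lambda+1)}$. For any $\Pi,\Pi'\in\mathcal B$, we can therefore find probabilities $\Upsilon,\Pi_1,\Pi_1'$ with
\[
\Pi P_T=a\Upsilon+(1-a)\Pi_1,\qquad\Pi'P_T=a\Upsilon+(1-a)\Pi_1' .
\]

\smallskip\noindent\textbf{Iteration.}
Let $h$ be the density of $\Pi P_T$ with respect to $\bar\Pi^{\otimes N}$. Since $\Pi_1\le2\,\Pi P_T$, we get from \eqref{eq:T}
\[
\KL(\Pi_1)\le\int2h\log_+(2h)\dd\bar\Pi^{\otimes N}\le2\bigl(\KL(\Pi P_T)+e^{-1}+\log2\bigr)\le R .
\]
Thus $\Pi_1\in\mathcal B$, and likewise $\Pi_1'\in\mathcal B$. Iterating, we obtain
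\[
\|\Pi P_t-\Pi'P_t\|_{\rm TV}\le(1-a)^{\lfloor t/T\rfloor}\le2e^{-c't},\qquad c'=\min\{c,a/T\}.
\]

By (i), the laws $\bar\Pi^{\otimes N}P_t$ have entropy at most $C\chi$, so they lie in $\mathcal B$. The last estimate shows that they form a Cauchy family in total variation. Their limit $\Pi^N_\infty$ is invariant, and $\KL(\Pi_\infty^N)\le C\chi$ by lower semicontinuity.

Finally, (i) shows that $\Pi^N_{t_0}\in\mathcal B$ for $t_0=c^{-1}\log(1+C\KL(\Pi^N_0))$. Hence $\|\Pi^N_t-\Pi^N_\infty\|_{\rm TV}\le2e^{-c'(t-t_0)}$ for all $t\ge0$. Since $e^{c't_0}\le1+C\KL(\Pi^N_0)$, this proves (ii).
\end{proof}

\appendix
\section{A fixed point theorem}

\begin{theorem}[Boyd and Wong \cite{BW}]\label{thm:BW}
Let $(\mathcal X,\mathrm d)$ be a nonempty complete metric space. Let $\psi:[0,\infty)\to[0,\infty)$ be upper semicontinuous from the right, with $\psi(a)<a$ for $a>0$. A map $\mathcal S:\mathcal X\to\mathcal X$ satisfying $\mathrm d(\mathcal Sx,\mathcal Sy)\le\psi(\mathrm d(x,y))$ for all $x,y$ has exactly one fixed point.
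\end{theorem}

\end{document}
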